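# THE SWITCH WITHOUT ASYMPTOTICS: A SHORT PROOF OF THE SELECTION THRESHOLD FOR IN-CONTEXT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The selection threshold of Anonymous (2026) says that a pool of categorical tasks is worth memorizing until its size reaches a constant multiple of $e^{\Lambda}$, where the learning toll $\Lambda$ is the mutual information between task and context. The original proof evaluates a second moment with a generating function, expands it by Stirling's formula, and matches the result against the Clarke–Barron expansion of the toll. We prove the whole theorem without evaluating either quantity. The terms of the second moment are proportional to the Krichevsky–Trofimov distribution, so the moment can be compared with the toll one context at a time. What remains is a two-line inequality, applied once to the tasks of a pool and once to the symbols of a context. The resulting bound is explicit at every context length, and a few more lines extend it to every Dirichlet prior.

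## 1 INTRODUCTION

A model pretrained on a few tasks can do well by remembering them. With many tasks, remembering gains little, and the model infers each task from its prompt (Raventós et al., 2023). Anonymous (2026) locate this switch with one number, the learning toll $\Lambda$. Their selection threshold (their Theorem 2) answers two questions. *(1) Why is a pool much smaller than $e^{\Lambda}$ always worth storing?* And *(2) why, for categorical tasks, is a constant multiple of $e^{\Lambda}$ already too large, however long the context?*

The chain rule answers the first question. The work lies in the second. The value of a pool is controlled by a second moment $Z$, and one has to show that $\ln Z-\Lambda$ stays bounded as the context length $T$ grows. The original proof shows separately that each term equals $\frac{A-1}{2}\ln T+O(1)$ on an alphabet of $A$ symbols, and subtracts. For $\Lambda$ it invokes Clarke & Barron (1990), in a form that needs the prior to stay away from the boundary of the simplex. The authors note that the uniform prior fails this condition, and they check that case numerically.

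We show that neither growth rate is needed. For every single context, $Z$ is at most a constant times the ratio of that context's maximum likelihood to its marginal probability. The logarithm of this ratio has mean at most $\Lambda+A-1$, and the theorem follows (§3). The complete proof is Appendix A.1, and it uses no lemma of the original paper. The same comparison handles other priors (§4).

## 2 From the learning toll to the switch

**The toll.** A task $\theta\sim\pi$ generates a context $X=X_{1:T}\sim P_\theta$, with $T\ge1$. Write

$$M(x)=\mathbb E_{\theta\sim\pi}P_\theta(x),\qquad \Lambda=\Lambda_\pi(T)=I(\theta;X)=\mathbb E\ln\frac{P_\theta(X)}{M(X)}.$$

As in the original proof, contexts range over a finite set, and we discard those with $M(x)=0$. Appendix B.1 treats real-valued examples.

Theorem 1 of Anonymous (2026), that the toll is a floor on the loss, is an instance of the chain rule. Let a model's predictions $q_t$ multiply to $q(x)$, and let $p_t$ be the conditionals of $M$. The model's loss in excess of an oracle told the task is

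$$\mathbb E\ln\frac{P_\theta(X)}{q(X)}=\Lambda+\sum_{t=1}^T\mathbb E\,D_{\mathrm{KL}}(p_t\,\|\,q_t).$$

Each summand is nonnegative and vanishes exactly when $q_t=p_t$ almost surely. We therefore take the selection threshold as the theorem to simplify.

**The margin and the switch.** A pool $\mathcal K=(\theta_1,\dots,\theta_K)$ consists of i.i.d. draws from $\pi$. A pretraining context is drawn from $P_{\theta_\kappa}$, where the index $\kappa$ is uniform and independent of the pool. A predictor that stores the pool pays the mean toll $I(\kappa;X\mid\mathcal K)$. Its saving is the *retrieval margin*, and for a storage cost $c>0$ the *switch* is the first pool size at which the saving is at most $c$:

$$\Delta(K,T)=\Lambda-I(\kappa;X\mid\mathcal K),\qquad K^*(T)=\min\{K:\Delta(K,T)\le c\}.$$

**Categorical tasks.** Here $\theta$ is a distribution on $A\ge2$ symbols, and $P_\theta(x)=\prod_a\theta_a^{n_a}$, where $n_a$ counts the occurrences of $a$ in $x$. The uniform prior is $\mathrm{Dir}(1,\dots,1)$. We write $\rho=\mathrm{Dir}(\frac12,\dots,\frac12)$ for Jeffreys' prior, and set

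$$C_A=\frac{\Gamma(A)\,\Gamma(1/2)^A}{\Gamma(A/2)\,A^{A/2}}.$$

## 3 The switch can be located without computing the toll

**Theorem 1** (Selection threshold)**.** *Let $c>0$ and $T\ge1$.*

*(i) For every task family, $\Delta(K,T)$ is nonincreasing in $K$ and tends to $0$. Hence $\Delta(K,T)>c$ exactly when $K<K^*(T)$. Moreover, $\ln K^*(T)\ge\Lambda_\pi(T)-c$.*

*(ii) For categorical tasks under the uniform prior, with $B=e^{A-1}C_A$,*

$$-c\;\le\;\ln K^*(T)-\Lambda_\pi(T)\;\le\;\ln\Big(1+\frac{B}{e^c-1}\Big).\tag{1}$$

*In particular, $\ln K^*(T)=\Lambda_\pi(T)+O(1)$.*

This contains every assertion of Theorem 2 of Anonymous (2026). The proof is in Appendix A.1.

**The idea.** Like the original, the proof starts from $\Delta\le\ln(1+Z/K)$, where

$$w(x)=\frac{\mathbb E_{\theta\sim\pi}[P_\theta(x)^2]}{M(x)},\qquad Z=\sum_x w(x).\tag{2}$$

Under the uniform prior, $w$ is a multiple of the mixture $Q(x)=\mathbb E_{\theta\sim\rho}P_\theta(x)$. Since $Q$ sums to one, the multiple is $Z$, and the sum in equation 2 never has to be carried out. The uniform density is at most $C_A$ times Jeffreys' density. Also, $w(x)$ is an average of likelihoods, so it is at most the maximum likelihood $\hat P(x)$. Thus, for every context $x$,

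$$Z=\frac{w(x)}{Q(x)}\le C_A\,\frac{\hat P(x)}{M(x)}.\tag{3}$$

The mean of $\ln(\hat P/M)$ is the toll plus what the maximum likelihood gains over the true task. That gain is at most $A-1$, by the same inequality that bounded $\Delta$.

Table 1: **What each proof uses to bound $\ln Z-\Lambda$.**

| | Anonymous (2026) | here |
|---|---|---|
| terms of $Z$ | Dirichlet moments | Dirichlet moments |
| value of $Z$ | sum over count vectors, generating function | not needed |
| growth of $Z$ | Stirling's formula | not needed |
| growth of $\Lambda$ | Clarke–Barron theorem, with a numerical check for this prior | not needed |
| comparison | subtract two expansions | average the logarithm of equation 3 |
| bound obtained | as $T\to\infty$ | at every $T$ |

> **One pointwise inequality replaces two asymptotic expansions.**
> The second moment is compared with the toll directly, so their common growth rate never enters the proof.

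## 4 The same comparison covers every Dirichlet prior

Anonymous (2026) also measure the switch under a $\mathrm{Dir}(0.3)$ prior, which their upper bound does not cover. The identity $w=ZQ$ gives that case as well.

**Proposition 1** (Other priors)**.** *For categorical tasks under any prior $\nu$ with $D_{\mathrm{KL}}(\nu\,\|\,\rho)<\infty$, equation 1 holds with $\Lambda_\nu$ in place of $\Lambda_\pi$ and with*

$$B=\exp\big(2(A-1)+D_{\mathrm{KL}}(\nu\,\|\,\rho)\big).$$

*Every Dirichlet prior satisfies this condition.*

The proof is in Appendix A.2. Theorem 1 does not depend on it.

## 5 Related work

The general part of the argument is known. The margin is the divergence studied in channel resolvability (Han & Verdú, 1993). Reading it as the information between a random codebook and the channel output is due to Hayashi (2006); see Hou & Kramer (2013, Remark 5). The memorizer's toll is a contrastive bound on mutual information. The ceiling $\ln K$ and the monotonicity of such bounds are standard (Burda et al., 2016; Poole et al., 2019; Brekelmans et al., 2022). The order-two bound on $\Delta$ is the one Anonymous (2026) use, following Cuff (2013). Its counterpart for empirical frequencies appears in Paninski (2003). Lemma 1 below states the two together. Chatterjee & Diaconis (2018) prove a related threshold for importance sampling, with a window set by the fluctuations of the log-likelihood ratio.

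The objects in equation 3 are also classical. The mixture $Q$ is that of Krichevsky & Trofimov (1981), and $w$ is the posterior mean of the likelihood (Aitkin, 1991). The product formula for $w$ is the first step of Lemma 7 of Anonymous (2026), who go on to sum it. What we add is to recognize this product as $Q$ and use that to compare $Z$ with the toll. The first step of Proposition 1 is a special case of the comparison between the entropy and the maximum of a log-concave density (Bobkov & Madiman, 2011), and we prove it directly.

The original is the only earlier proof of the threshold that we know. Another could be assembled from universal coding, by bounding $Z$ with the sum of maximum likelihoods (Shtarkov, 1987; Xie & Barron, 2000) and bounding the toll from below. That route still needs two separate estimates of order $\frac{A-1}{2}\ln T$, and equation 3 removes both.

## 6 Discussion

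**What the proof rests on.** Its outside ingredients are Jensen's inequality, the elementary properties of divergence and mutual information (Cover & Thomas, 1991), and the density and moments of a Dirichlet distribution. It takes no limit in $T$, and the boundary of the simplex needs no special treatment.

**What it costs.** The constant is not sharp. For $A=4$ we obtain $\ln Z-\Lambda\le4.31$ at every length, whereas the limiting value reported by Anonymous (2026) is $0.87$. The theorem does not involve that value, but Appendix B.2 recovers it as an upper limit from the same identity. Like the original theorem, ours concerns ideal predictors and makes no claim about what training reaches.

## A PROOFS

### A.1 Proof of Theorem 1

**Step 1: the margin is a mutual information.** The context depends on $(\mathcal K,\kappa)$ only through $\theta_\kappa$, which has law $\pi$. Hence $\Lambda=I(\mathcal K,\kappa;X)$, and the chain rule gives

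$$\Delta(K,T)=I(\mathcal K;X)=\mathbb E\,D_{\mathrm{KL}}\Big(\frac1K\sum_{k=1}^K P_{\theta_k}\,\Big\|\,M\Big).\tag{4}$$

Inserting a fresh task from $\pi$ at a uniformly random position in the pool produces the experiment with $K+1$ tasks. The insertion uses only independent randomness, so data processing gives $\Delta(K+1,T)\le\Delta(K,T)$. Since $I(\kappa;X\mid\mathcal K)\le\ln K$, the condition $\Delta\le c$ forces $\ln K\ge\Lambda-c$.

The next two steps share one inequality.

**Lemma 1** (Averaging)**.** *Let $Y_1,\dots,Y_m$ be i.i.d. random distributions on a finite set, with strictly positive mean $\mu$ and average $\bar Y$. Put $z=\sum_u\mathbb E[Y_1(u)^2]/\mu(u)$. Then*

$$\mathbb E\,D_{\mathrm{KL}}(\bar Y\,\|\,\mu)\le\ln\Big(1+\frac{z-1}{m}\Big).$$

*Proof.* By Jensen's inequality, $\mathbb E\sum_u\bar Y(u)\ln\frac{\bar Y(u)}{\mu(u)}\le\ln\sum_u\frac{\mathbb E[\bar Y(u)^2]}{\mu(u)}$. Now substitute $\mathbb E[\bar Y(u)^2]=\mu(u)^2+\frac1m\big(\mathbb E[Y_1(u)^2]-\mu(u)^2\big)$. □

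**Step 2: averaging the tasks of a pool.** Take $Y_k=P_{\theta_k}$. Then $\mu=M$, and $z$ is the number $Z$ of equation 2. By equation 4,

$$\Delta(K,T)\le\ln(1+Z/K).\tag{5}$$

This tends to $0$, which completes (i). From here on, tasks are categorical and $\pi$ is uniform.

**Step 3: averaging the symbols of a context.** Let $\hat\theta=(n_a/T)_a$ and $\hat P(x)=P_{\hat\theta}(x)$, with $0^0=1$. Almost surely every $\theta_a$ is positive, and then

$$\ln\frac{\hat P(x)}{P_\theta(x)}=T\,D_{\mathrm{KL}}(\hat\theta\,\|\,\theta)\ge0.$$

So $P_\theta\le\hat P$, and equation 2 gives $w\le\hat P$. Given $\theta$, let $Y_t$ be the point mass at $X_t$. Then $\mu=\theta$, $\bar Y=\hat\theta$ and $z=A$, so

$$\mathbb E\Big[\ln\frac{\hat P(X)}{P_\theta(X)}\,\Big|\,\theta\Big]\le T\ln\Big(1+\frac{A-1}{T}\Big)\le A-1.\tag{6}$$

**Step 4: $w$ is a multiple of $Q$.** Write $(\alpha)_m=\alpha(\alpha+1)\cdots(\alpha+m-1)$. Under $\mathrm{Dir}(\alpha,\dots,\alpha)$, the mean of $\prod_a\theta_a^{m_a}$ is $\prod_a(\alpha)_{m_a}/(A\alpha)_{m_1+\dots+m_A}$. Up to factors that do not depend on $x$, therefore,

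$$w(x)\;\propto\;\prod_a\frac{(2n_a)!}{n_a!}\;=\;4^T\prod_a\big(\tfrac12\big)_{n_a}\;\propto\;Q(x),\qquad\text{where }Q(x)=\mathbb E_{\theta\sim\rho}P_\theta(x).$$

Since $Q$ sums to one, $w=ZQ$.

**Step 5: comparing $Z$ with the toll.** The ratio of the densities of $\pi$ and $\rho$ is $C_A\prod_a(A\theta_a)^{1/2}$. It is at most $C_A$ by the inequality of arithmetic and geometric means, so $M\le C_AQ$. With Steps 3 and 4, this gives $Z=w(x)/Q(x)\le C_A\hat P(x)/M(x)$ for every $x$. Take logarithms, average over $(\theta,X)$, and use equation 6:

$$\ln Z\;\le\;\ln C_A+\mathbb E\ln\frac{\hat P(X)}{P_\theta(X)}+\mathbb E\ln\frac{P_\theta(X)}{M(X)}\;\le\;\ln C_A+(A-1)+\Lambda.$$

That is, $Z\le Be^\Lambda$. By equation 5 and $\Lambda\ge0$,

$$K^*(T)\le\Big\lceil\frac{Z}{e^c-1}\Big\rceil\le e^{\Lambda}\Big(1+\frac{B}{e^c-1}\Big).\tag{7}$$

Together with (i), this proves (ii). □

### A.2 Proof of Proposition 1

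We keep $w$, $Z$ and $Q$ from the uniform case. A subscript $\nu$ marks the quantities defined from the prior $\nu$.

**Step 1: $w$ is close to the maximum likelihood.** Fix $x$, and let $\mathbb E_x$ denote the mean under the posterior of the uniform prior, $\mathrm{Dir}(n_1+1,\dots,n_A+1)$. Then $w(x)=\mathbb E_xP_\theta(x)$, and $\mathbb E_x[1/\theta_a]=(T+A-1)/n_a$ whenever $n_a\ge1$. Jensen's inequality and $\ln u\le u-1$ give

$$\ln\frac{\hat P(x)}{w(x)}\le\mathbb E_x\ln\frac{\hat P(x)}{P_\theta(x)}\le\sum_{a:\,n_a\ge1}n_a\Big(\hat\theta_a\,\frac{T+A-1}{n_a}-1\Big)=A-1.\tag{8}$$

Since $w_\nu\le\hat P$, it follows that $Z_\nu\le e^{A-1}Z$.

**Step 2: averaging under $\nu$.** Draw $\theta\sim\nu$ and $X\sim P_\theta$. Because $\nu$ has a density, equation 6 applies. Averaging the logarithm of $Z=w/Q\le\hat P/Q$ gives

$$\ln Z\le\mathbb E\ln\frac{\hat P(X)}{P_\theta(X)}+\Lambda_\nu+D_{\mathrm{KL}}(M_\nu\,\|\,Q)\le A-1+\Lambda_\nu+D_{\mathrm{KL}}(\nu\,\|\,\rho),$$

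where the last term comes from data processing. Hence $Z_\nu\le Be^{\Lambda_\nu}$, and equation 7 holds for $\nu$. The lower bound is Theorem 1(i).

**Step 3: Dirichlet priors.** If $\nu$ is Dirichlet, $\ln(d\nu/d\rho)$ is an affine function of the variables $\ln\theta_a$. Each is integrable under $\nu$, so $D_{\mathrm{KL}}(\nu\,\|\,\rho)<\infty$. □

## B FURTHER RESULTS FOR SECTION 3

Appendix A uses neither of the following.

### B.1 Real-valued examples

Theorem 1(i) holds on standard Borel spaces whenever $\Lambda<\infty$. Step 1 of its proof is unchanged, so only $\Delta\to0$ needs an argument. We use the one in Hou & Kramer (2013, equation 9).

Let $L_k=(dP_{\theta_k}/dM)(X)$, and by symmetry take $\kappa=1$. For $k\ge2$, the variable $L_k$ has mean $1$ given $(\theta_1,X)$. Jensen's inequality gives

$$\Delta(K,T)=\mathbb E\ln\frac{L_1+\dots+L_K}{K}\le\mathbb E\ln\Big(1+\frac{L_1}{K}\Big).$$

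Since $\mathbb E\ln L_1=\Lambda$ is finite, $\ln(1+L_1)$ is integrable. The right side therefore tends to $0$ by dominated convergence.

### B.2 The limiting constant

For the uniform prior, $w=ZQ$ gives the exact identity

$$\ln Z-\Lambda=D_{\mathrm{KL}}(M\,\|\,Q)+\mathbb E\,r(X),\qquad r(x)=\ln w(x)-\mathbb E_x\ln P_\theta(x).$$

The first term is at most $D_{\mathrm{KL}}(\pi\,\|\,\rho)$ by data processing. For the second, $r\ge0$ by Jensen's inequality, and $r\le A-1$ by $w\le\hat P$ and equation 8.

Let $\psi$ be the digamma function, so that $\mathbb E_x\ln\theta_a=\psi(n_a+1)-\psi(T+A)$. The moment formula of Step 4 then gives

$$r(x)=\sum_a f_1(n_a)-f_A(T),\qquad f_b(m)=\ln\frac{\Gamma(2m+b)}{4^m\,\Gamma(m+b)}-m\,\psi(m+b)+m.$$

By Stirling's formula and $\psi(s)=\ln s-\frac1{2s}+O(s^{-2})$, we have $f_b(m)\to-(b-\frac12)(1-\ln2)$ as $m\to\infty$. Every count tends to infinity almost surely, so bounded convergence yields

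$$\limsup_{T\to\infty}\,(\ln Z-\Lambda)\le D_{\mathrm{KL}}(\pi\,\|\,\rho)+\frac{A-1}{2}\,(1-\ln2).$$

The right side is the constant written $c_2(A)-c_\pi(A)$ by Anonymous (2026). It is $0.30$ for $A=2$ and $0.87$ for $A=4$. Inserted into the first inequality of equation 7, it gives the asymptotic upper bound of their Appendix B.7.
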